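# A Square-Root Law for Perturbed Large Neighborhood Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized large neighborhood search (LNS) differentiates a combinatorial layer using only local solvers. Its entropic version is an exact Gibbs sampler. Its perturbed version needs only local MAP calls, but is biased. We find the separator exponent at which this bias stops being removable, for problems in which any variable can be switched off at bounded cost. If all $m$-vertex subgraphs of the constraint graph have separators of size $O(\sqrt m)$, the bias per variable tends to zero with the fraction of free variables on the cut. This holds at every noise level, uniformly in the problem size, and with no mixing assumption. With separators of size $O(m^\alpha)$ for any $\alpha>1/2$, approximating the same gradient is NP-hard. On planar graphs, neighborhoods of $b$ variables give bias $O(1/\sqrt{\log b})$, which is optimal up to a factor $\sqrt{\log\log b}$. In contrast, the entropic gradient is NP-hard to approximate on planar graphs. There, the biased sampler succeeds and the exact one cannot.

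## 1 Introduction

A combinatorial layer maps predicted scores to a feasible decision,
$$\theta\longmapsto \arg\max_{y\in\mathcal Y}\ \langle\theta,y\rangle .$$
Training it with a Fenchel–Young loss (Blondel et al., 2020) requires the mean of a smoothed maximizer. Entropic smoothing gives the mean of a Gibbs distribution. Smoothing by noise gives the mean of a perturbed maximizer (Berthet et al., 2020). Computing either one directly requires a global oracle.

Vivier-Ardisson et al. (2026) introduced regularized large neighborhood search (RLNS), which estimates these means by re-optimizing a few variables at a time. They identify a trade-off. Entropic RLNS has the correct stationary law, but needs local marginal oracles. Perturbed LNS runs on ordinary local solvers, but its stationary law is in general not the target. Their bound on this bias involves the mixing of an ideal Gibbs sampler, and it grows with the number of cut constraints. It therefore leaves open whether large neighborhoods make the bias small on any family of coupled NP-hard problems.

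The question is not settled by the fact that LNS finds good solutions. Solutions with almost the same value can differ everywhere, and an effect negligible for the objective can decide between them. We show that the answer changes at separator exponent $1/2$ (Table 1). Our contributions are as follows.

- In Section 3.1, we state the square-root law. Perturbed LNS approximates the gradient up to exponent $1/2$. Beyond it, no polynomial-time algorithm does, unless $\mathrm{NP}=\mathrm{RP}$.
- In Section 3.2, we prove that up to this exponent, *every* solver that is nearly optimal in value is nearly unbiased as a gradient estimator.
- In Section 3.3, we bound the bias of perturbed LNS by a function of the cut size per free variable.
- In Section 4, we show that a single iteration started at the label has the same bias bound.
- In Section 5, we show that the planar rate is nearly sharp, and that the entropic gradient is intractable on planar graphs.

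The appendix opens with a list of notation.

**Table 1.** Error per variable in the gradient, for repairable instances (Definition 1) and neighborhoods of size $b$.

| Regularization | Constraint graphs | Result |
|---|---|---|
| Gaussian noise | Planar or minor-free | Perturbed LNS has bias $O((\log b)^{-1/2})$; the exponent is sharp |
| Gaussian noise | Separators $O(m^{1/2})$ | Perturbed LNS has bias $O((\log\log b)^{-1/2})$ |
| Gaussian noise | Separators $O(m^{\alpha})$, $\alpha>1/2$ | A small constant error is NP-hard to achieve |
| Entropy | Planar | Error $1/10$ is NP-hard to achieve |

## 2 Background and related work

**Combinatorial layers.** Like Vivier-Ardisson et al. (2025), we allow structural costs in addition to linear scores.

> **Definition 1 (Repairable instance).** Let $G=(V,E)$ be a graph on $n$ sites. Each site $v$ has a finite set of states, a *default* state, and a *readout* $y_v$ mapping its states to the unit ball of $\mathbb R^q$. A configuration $x$ has value
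> $$f(x)\triangleq\langle\theta,y(x)\rangle+\sum_{Q}\varphi_Q(x_Q),\qquad y(x)\triangleq(y_v(x_v))_{v\in V},$$
> where $Q$ ranges over cliques of $G$ and $\varphi_Q$ takes values in $\mathbb R\cup\{-\infty\}$. We call $x$ feasible if $f(x)$ is finite, and assume that a feasible $x$ exists. The instance is *$M$-repairable* if resetting one site of a feasible configuration to its default lowers $f$ by at most $M$.

Every $0/1$ packing problem with $\|\theta\|_\infty\le M$ is $M$-repairable, with default $0$. An example is maximum weight independent set. Markov random fields with bounded interaction at each site are also repairable. A site with zero readout models an auxiliary variable that receives no learned score.

**Perturbed layers.** Let $Z$ be a standard Gaussian vector in $(\mathbb R^q)^V$ and let $\varepsilon>0$. Following Papandreou and Yuille (2011) and Berthet et al. (2020), set
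$$f_Z(x)\triangleq f(x)+\varepsilon\langle Z,y(x)\rangle,\qquad F\triangleq\mathbb E\max_x f_Z(x),\qquad \mu^\star\triangleq\mathbb E\,y(X^\star)=\nabla_\theta F,$$
where $X^\star$ maximizes $f_Z$. Ties are always broken by a fixed order. The perturbed Fenchel–Young loss with label $y$ has gradient $\mu^\star-y$. We measure errors by the mean absolute error
$$\mathrm{MAE}(\mu,\mu')\triangleq\frac1n\sum_{v}\|\mu_v-\mu'_v\|_2 .$$

**Perturbed LNS.** Algorithm 1 is the method of Vivier-Ardisson et al. (2026), written in terms of the block of free sites.

> **Algorithm 1 (Perturbed LNS).**
> **Inputs:** a feasible $x^{(0)}$ and a distribution $\nu$ on subsets of $V$.
> For $k=1,\dots,K$:
> 1. Draw a block $B\sim\nu$ and a fresh noise vector $Z$.
> 2. Let $x^{(k)}$ maximize $f_Z$ among the configurations equal to $x^{(k-1)}$ outside $B$.
> 3. Record $y^{(k)}\triangleq y(x^{(k)})$.

**Separators.** We classify constraint graphs by how cheaply they can be cut.

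> **Definition 2 (Separator classes).** A graph belongs to $\mathcal G_\alpha(c)$ if, from each of its $m$-vertex subgraphs, one can delete at most $cm^\alpha$ vertices and split the rest into two sets of size at most $2m/3$ with no edge between them.

Exponent $1/2$ covers planar graphs and all graphs excluding a fixed minor (Alon et al., 1990). It also covers geometric graphs in the plane with bounded range and density (Miller et al., 1997).

**Approximate solvers.** Separators and local updates are known to approximate the optimal *value* (Lipton and Tarjan, 1980; Jung et al., 2009). Value guarantees also underlie analyses of training with inexact inference (Finley and Joachims, 2008). Gamarnik et al. (2014) recover the optimal *decisions* in random decision networks, under conditions that imply correlation decay. We make no such assumption, and the noise may be arbitrarily weak compared with the interactions.

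**Random fields.** Imry and Ma (1975) predicted that random fields remove first-order transitions on two-dimensional lattices, and Aizenman and Wehr (1990) proved it. Order survives in three dimensions (Imbrie, 1985).

The closest earlier result is due to Dario et al. (2024, Corollary 2.2). For a box of side $\ell$ in $\mathbb Z^2$, they bound the effect of boundary conditions on the noise-averaged readout by $O((\log\log \ell)^{-1/8})$ per site. Ding and Wirth (2023) determine the correlation length of the Ising model on $\mathbb Z^2$, and Ayuso Ventura et al. (2026) treat the hard-core model on $\mathbb Z^2$. Our upper bounds are Imry–Ma theorems that need no lattice, no degree bound and no monotonicity, and that apply to arbitrary approximate solvers.

## 3 The square-root law

### 3.1 Main result

> **Theorem 1 (Square-root law).**
> 1. Let $\alpha\le1/2$. Fix $c,M,\varepsilon,q$, a bound on the number of states per site, and an accuracy $\delta_0>0$. There is a constant $b$ such that, on every $M$-repairable instance with $G\in\mathcal G_\alpha(c)$, perturbed LNS yields an estimate $\hat\mu$ with $\mathbb E\,\mathrm{MAE}(\hat\mu,\mu^\star)\le\delta_0$ from $O(n)$ local solves on blocks of at most $b$ sites. The blocks can be found in polynomial time.
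> 2. Let $\alpha>1/2$. For some fixed values of the same parameters, no randomized polynomial-time algorithm achieves $\mathrm{MAE}(\hat\mu,\mu^\star)\le\delta_0$ with probability $2/3$ on all such instances, unless $\mathrm{NP}=\mathrm{RP}$. This holds even for graphs of bounded degree.

The two parts are proved in Appendices A.5 and B.3. Thus perturbed LNS handles every separator exponent that an efficient algorithm can handle.

From now on, $G$ either lies in $\mathcal G_{1/2}(c)$ or excludes a fixed minor. Constants $C$ depend only on $c$ or on that minor. For $0<\rho\le1/256$, we write
$$\Lambda\triangleq\frac M\varepsilon+\sqrt q,\qquad
\delta(\rho)\triangleq\begin{cases}(\log\log(1/\rho))^{-1/2}&\text{for }G\in\mathcal G_{1/2}(c),\\ (\log(1/\rho))^{-1/2}&\text{for minor-free }G.\end{cases}$$

### 3.2 From values to gradients

A *solver* is any random feasible configuration $X$ defined jointly with $Z$. Its *gap* is $F-\mathbb Ef_Z(X)$. It may be a heuristic, an approximation scheme, or an exact method stopped early.

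> **Theorem 2 (Accurate values give accurate gradients).** On an $M$-repairable instance, every solver with gap at most $\rho\,\varepsilon\Lambda n$ satisfies
> $$\mathrm{MAE}\big(\mathbb E\,y(X),\mu^\star\big)\le C\Lambda\,\delta(\rho).$$

The proof is in Appendices A.1–A.3. The bound does not involve $n$. By comparison, the generic smoothness of $F$ gives only $O(\sqrt{\Lambda\rho}\,n^{1/4})$.

**Idea of the proof.** Take two good solvers with different means. Use one inside a random set $A$ and the other outside, and repair the interface. Then modify the noise so that it favors this spliced solution while remaining *exactly* standard Gaussian. The expected optimum is unchanged, so the gain from the modification cannot exceed the repair cost plus the two gaps.

We build $A$ on $L$ scales, each contributing the same gain. On minor-free graphs, the repair cost grows only like $\sqrt L$. For general square-root separators, we move the interface only where a rare, large fluctuation pays for it.

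Roughening an interface on many scales goes back to Ajtai et al. (1984) and Leighton and Shor (1989), and was used for random fields by Ding and Wirth (2023). Rare Gaussian fluctuations drive the arguments of Chatterjee (2018) and Dario et al. (2024). Our construction uses disjoint sets of sites on different scales, which is why it works on an abstract graph.

### 3.3 The bias of perturbed LNS

Let $\partial B$ be the set of sites of $B$ that have a neighbor outside $B$. For $B\sim\nu$, define
$$p_v\triangleq\mathbb P(v\in B),\qquad p\triangleq\min_vp_v,\qquad \lambda\triangleq\frac{\mathbb E|B|}{pn}.$$
We assume $p>0$. The overlap $\lambda$ equals $1$ when all sites are freed equally often.

> **Theorem 3 (Bias of perturbed LNS).** Suppose that the instance is $M$-repairable and that $\mathbb E|\partial B|\le\rho\,\mathbb E|B|$. Then, from every feasible initialization and for every $k$,
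> $$\mathrm{MAE}\big(\mathbb E\,y^{(k)},\mu^\star\big)\le C\lambda\Lambda\,\delta(\rho)+2(1-p)^k .$$
> Moreover, for every large enough $b$, some scheme with blocks of at most $b$ sites has $\lambda\le2$ and $\rho\le C/\sqrt b$.

The proof is in Appendix A.4. Letting $k\to\infty$ shows that every stationary law has bias at most $C\lambda\Lambda\delta(\rho)$. The transient term only asks that most sites have been visited once. The chain need not mix, or even be irreducible.

**Variable selection.** Theorem 3 supports the min-cut selection rule proposed by Vivier-Ardisson et al. (2026). The quantity that it asks us to minimize is the cut size *per free variable*. The cut itself may grow without bound.

## 4 Learning with one iteration

Started at a label, one iteration of Algorithm 1 gives an unbiased gradient of a *local* Fenchel–Young loss (Vivier-Ardisson et al., 2026). After rescaling, it is also close to the gradient of the *global* loss.

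> **Proposition 1 (Local and global gradients).** Under the assumptions of Theorem 3, let $x^{(0)}$ be any feasible label, with readout $y$. Then $\hat g_v\triangleq(y^{(1)}_v-y_v)/p_v$ satisfies
> $$\mathrm{MAE}\big(\mathbb E\,\hat g,\ \mu^\star-y\big)\le C\lambda\Lambda\,\delta(\rho).$$

The proof is in Appendix A.4. No assumption is made on how the labels are generated.

Suppose that a network with parameters $W$ produces the scores, with $\|\partial\theta_v/\partial W\|\le\Gamma$ in operator norm. By the chain rule, the backpropagated gradient of the loss per site then has bias at most $C\Gamma\lambda\Lambda\delta(\rho)$.

## 5 Lower bounds

### 5.1 Sharpness of the rate

> **Proposition 2 (Unavoidable bias).** Let $\varepsilon=q=1$. There is $c_0>0$ such that, for every $b\ge16$, there are two $16$-repairable instances on the same planar graph and an initialization with the following properties. Perturbed LNS with any blocks of at most $b$ sites has the same trajectory on both instances, while their targets satisfy
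> $$\mathrm{MAE}(\mu^\star_+,\mu^\star_-)\ge\frac{c_0}{\sqrt{\log b\,\log\log b}} .$$
> For each $\alpha>1/2$, the same holds on $\mathcal G_\alpha(c)$ with a positive constant on the right. This constant, $c$ and $M$ depend only on $\alpha$.

The proof is in Appendix B.2. For any selection scheme and any number of iterations, the bias on one of the two instances is at least half of this distance.

The planar example is an Ising model that stays ordered under noise of strength $\eta$ up to size $\exp(\eta^{-2+o(1)})$. On the square lattice, the corresponding size is $\exp(\Theta(\eta^{-4/3}))$ (Ding and Wirth, 2023).

### 5.2 Entropic regularization

The entropic layer at temperature $1$ is the mean $\mu^{\mathrm{ent}}$ of $y(x)$ under the distribution proportional to $e^{f(x)}$.

> **Theorem 4 (Hardness of the planar entropic layer).** There is a constant $M$ such that, unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm achieves $\mathrm{MAE}(\hat\mu,\mu^{\mathrm{ent}})\le1/10$ with probability $2/3$ on all $M$-repairable instances with binary states and a planar graph of maximum degree $5$.

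The proof is in Appendix B.4. The theorem applies in particular to entropic RLNS with any polynomial time budget. On planar problems, exact stationarity therefore does not give a usable gradient in the worst case, whereas perturbed LNS does.

## Conclusion

On repairable problems with square-root separators, local MAP oracles approximate the gradient of a perturbed layer to any fixed accuracy, with neighborhoods whose size is independent of the instance size. For larger separator exponents the task is NP-hard. It is also NP-hard on planar graphs if noise is replaced by entropy.

**Future work.** A factor $\sqrt{\log\log b}$ separates our planar bounds. We do not know whether the doubly logarithmic rate is necessary on $\mathcal G_{1/2}(c)$.

**Limitations.** The rates are slow, as Proposition 2 shows they must be in the worst case, so they do not prescribe practical block sizes. The guarantees concern Gaussian noise and the average error over sites. Repairability excludes most hard equality constraints, and the dense assignment and scheduling benchmarks of Vivier-Ardisson et al. (2026) are not covered. Finally, the instances in Theorem 1(2) and Proposition 2 use auxiliary variables with zero readout.

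## Notation

- $\|\cdot\|$ is the Euclidean norm. For $\Delta\in(\mathbb R^q)^V$ and $B\subseteq V$, we write $\|\Delta\|_B\triangleq\sum_{v\in B}\|\Delta_v\|$.
- $\mathbf 1_T$ is the indicator vector of a set $T$, and $\mathbf 1\{\cdot\}$ is the indicator of an event.
- For a standard Gaussian $\xi$, we write $m_t\triangleq\mathbb E[\xi\,\mathbf 1\{\xi>t\}]=e^{-t^2/2}/\sqrt{2\pi}$. For $t>0$, we have $\mathbb P(\xi>t)\le m_t/t$.
- The constant $C$ may change from line to line.

## A Proofs of the upper bounds

### A.1 Splicing two solvers

Let $x^+,x^-$ be feasible and let $A\subseteq V$. Let $R$ be a set of sites that meets every edge between $A$ and $\bar A\triangleq V\setminus A$. Define $x^A$ to be default on $R$, equal to $x^+$ on $A\setminus R$, and equal to $x^-$ on $\bar A\setminus R$. Define $x^{\bar A}$ by exchanging $A$ and $\bar A$.

> **Lemma 1 (Splicing).** We have $f(x^A)+f(x^{\bar A})\ge f(x^+)+f(x^-)-2M|R|$. In particular, both splices are feasible.

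*Proof.* Let $\tilde x^\pm$ be $x^\pm$ with the sites of $R$ reset. By repairability, $f(\tilde x^\pm)\ge f(x^\pm)-M|R|$. For any clique $Q$, the set $Q\setminus R$ lies inside $A$ or inside $\bar A$. Hence the restrictions of $x^A,x^{\bar A}$ to $Q$ are those of $\tilde x^+,\tilde x^-$, in some order. Summing over the terms of $f$ gives $f(x^A)+f(x^{\bar A})=f(\tilde x^+)+f(\tilde x^-)$. ∎

Now let $X^+,X^-$ be solvers for the same noise $Z$, and let $g$ be the sum of their gaps. Put
$$Y^\pm\triangleq y(X^\pm),\qquad \Delta\triangleq\mathbb EY^+-\mathbb EY^-.$$
Let $Y^A$ equal $Y^+$ on $A$ and $Y^-$ on $\bar A$. The next lemma views $F$ as a maximum over couplings of noise and solution, as in Galichon and Salanié (2022).

> **Lemma 2 (Changing the noise).** Let $(A,R)$ be random. Let $Z'$ be any standard Gaussian vector on the same probability space. Then
> $$\varepsilon\,\mathbb E\langle Z'-Z,Y^A\rangle\le g+\mathbb E\sum_{v\in R}\big(2M+2\varepsilon\|Z_v\|+2\varepsilon\|Z'_v\|\big).$$

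*Proof.* Since $Z'$ and $Z$ have the same law, $2F\ge\mathbb Ef_{Z'}(X^A)+\mathbb Ef_Z(X^{\bar A})$. Readouts have norm at most $1$, so
$$\langle Z',y(X^A)\rangle\ge\langle Z',Y^A\rangle-2\sum_{v\in R}\|Z'_v\|,$$
$$\langle Z,y(X^{\bar A})\rangle\ge\langle Z,Y^++Y^--Y^A\rangle-2\sum_{v\in R}\|Z_v\|.$$
Combine these inequalities with Lemma 1 and with $\mathbb Ef_Z(X^+)+\mathbb Ef_Z(X^-)=2F-g$. ∎

### A.2 Multiscale cuts

Fix an integer $L\ge2$ and a threshold $0\le t\le L$. Set $a_\ell\triangleq4^{L+\ell}$ for $1\le\ell\le L$.

> **Definition 3 (Multiscale cut).** A multiscale cut consists of $L$ independent random levels. Level $\ell$ comprises:
> - a family of disjoint *cells* $P\subseteq V$, each with $|P|\le a_\ell^2$;
> - signs $s_P\in\{\pm1\}$ that, given the cells, are independent and equal $+1$ with probability $\mathbb P(\xi>t)$;
> - a function $\psi_\ell:V\to[-1,1]$ equal to $s_P$ on each cell $P$.
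>
> Put $\psi\triangleq\sum_\ell a_\ell\psi_\ell$. *Radii* are numbers $r_v\ge0$, determined by the levels, such that $|\psi(v)-\psi(v')|\le r_v+r_{v'}$ on every edge $vv'$. The *coverage* $c_v$ is the expected number of levels at which $v$ lies in a cell.

> **Lemma 3 (Main inequality).** For every multiscale cut and every choice of radii,
> $$m_t\sum_vc_v\|\Delta_v\|\le 3n\sqrt L+16\Lambda\sum_v\mathbb E\,r_v+4\cdot16^L\,g/\varepsilon .$$

*Proof.* Take the cut independent of $(Z,X^+,X^-)$. Given the cut, draw independent variables $\xi_P$, one for each cell of each level. Each is standard Gaussian, conditioned to exceed $t$ if $s_P=+1$ and conditioned not to exceed $t$ otherwise. Given only the cells, the $\xi_P$ are then independent standard Gaussians.

Choose deterministic unit vectors $u_v$ with $\langle u_v,\Delta_v\rangle=\|\Delta_v\|$. Put $\zeta_v\triangleq\langle u_v,Z_v\rangle$.

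**1: Strips.** For $\tau\in I\triangleq[-2a_L,2a_L]$, let
$$A\triangleq\{v:\psi(v)>\tau\},\qquad R\triangleq\{v:|\psi(v)-\tau|\le r_v\}.$$
By the definition of radii, $R$ meets every edge leaving $A$.

Write $\psi_{>\ell}\triangleq\sum_{j>\ell}a_j\psi_j$. The *strip* of a cell $P$ of level $\ell$ is
$$T_P\triangleq\{v\in P:\ |\psi_{>\ell}(v)-\tau|<a_\ell/2\}.$$
For $v\in P$, the set of $\tau$ with $v\in T_P$ is a subinterval of $I$ of length $a_\ell$.

Suppose that $v\in T_P$ and $0\le j<\ell$. Since $\sum_{i<\ell}a_i<a_\ell/3$, we have
$$s_P\big(\psi_{>j}(v)-\tau\big)>\frac{a_\ell}2-\sum_{j<i<\ell}a_i>\sum_{1\le i\le j}a_i .$$
For $j\ge1$, this shows that $v$ lies in no strip of level $j$. Thus, for fixed $\tau$, *all strips are disjoint*. For $j=0$, it shows that $Y^A_v=Y_v^{s_P}$ on $T_P$.

**2: The new noise.** For a nonempty strip $T=T_P$ of level $\ell$, put
$$\beta_T\triangleq1-\sqrt{1-|T|/a_\ell^2}\ \le\ |T|/a_\ell^2\ \le\ 1,$$
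and define
$$Z'_v\triangleq Z_v+u_v\Big(\frac{\xi_P}{a_\ell}-\frac{\beta_T}{|T|}\sum_{w\in T}\zeta_w\Big)\qquad(v\in T).\tag{1}$$
Outside the strips, set $Z'_v\triangleq Z_v$.

On $T$, this changes only the component along the unit vector $e=(u_v)_{v\in T}/\sqrt{|T|}$. That component becomes
$$\sqrt{1-|T|/a_\ell^2}\,\langle e,Z\rangle+\sqrt{|T|/a_\ell^2}\;\xi_P .\tag{2}$$

We claim that $Z'$ is standard Gaussian for each fixed $\tau$. Reveal the levels in the order $L,\dots,1$. Let $\mathcal F_\ell$ be generated by all the cells, by the levels above $\ell$ with their variables $\xi_P$, and by $Z$ on the strips of those levels.

The strips of level $\ell$ are $\mathcal F_\ell$-measurable and contain no site revealed earlier. Given $\mathcal F_\ell$, the unrevealed coordinates of $Z$ and the $\xi_P$ of level $\ell$ are independent standard Gaussians. By (2), $Z'$ on the strips of level $\ell$ is therefore conditionally standard Gaussian.

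Hence, for deterministic vectors $(\omega_v)$, the product of
$$\exp\big(\mathrm i\langle\omega_v,Z'_v\rangle+\|\omega_v\|^2/2\big)$$
over the sites revealed so far is a martingale. In a last step, reveal the sites that lie in no strip, where $Z'=Z$. This gives $\mathbb Ee^{\mathrm i\langle\omega,Z'\rangle}=e^{-\|\omega\|^2/2}$, which proves the claim.

We now apply Lemma 2 for each $\tau$ and integrate over $I$.

**3: The gain.** By Step 1, the terms $\xi_P/a_\ell$ in (1) contribute to $\int_I\mathbb E\langle Z'-Z,Y^A\rangle\,d\tau$ the amount
$$\mathbb E\sum_\ell\sum_{P\text{ of level }\ell}\ \sum_{v\in P}\xi_P\langle u_v,Y_v^{s_P}\rangle=m_t\sum_vc_v\|\Delta_v\| .$$
Here we used independence and $\mathbb E[\xi\mathbf 1\{\xi\le t\}]=-m_t$.

**4: The correction.** If $v$ lies in a cell $P$ of level $\ell$, define
$$h_{v,\ell}\triangleq\int_I\mathbf 1\{v\in T_P\}\,\frac{\beta_{T_P}}{|T_P|}\,\mathbf 1_{T_P}\,d\tau\ \in\mathbb R_+^V .$$
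Otherwise set $h_{v,\ell}\triangleq0$. Each entry of $h_{v,\ell}$ is at most $1/a_\ell$, and the entries sum to at most $a_\ell$. Therefore
$$\langle h_{v,\ell},h_{v,j}\rangle\le4^{-|\ell-j|}.$$
Let $h_v^\pm$ be the sum of the $h_{v,\ell}$ over the levels at which the cell of $v$ has sign $\pm$. Then $\|h_v^\pm\|^2\le2L$.

The remaining terms in (1) contribute
$$-\,\mathbb E\sum_v\sum_{\pm}\langle u_v,Y_v^\pm\rangle\,\langle h_v^\pm,\zeta\rangle .$$
The vector $\zeta$ is standard Gaussian and independent of the cut, and $|\langle u_v,Y^\pm_v\rangle|\le1$. So this contribution is at least $-2n\sqrt{2L}\ge-3n\sqrt L$.

**5: The repair cost.** The set $R$ is determined by the cut. Given the cut, $\mathbb E\|Z_v\|\le\sqrt q$ and $\mathbb E|\xi_P|\le t+2\le a_\ell$. By (1), the conditional mean of $\|Z'_v\|$ is then at most $\sqrt q+2$.

The right-hand side of Lemma 2 is thus at most $g+8\varepsilon\Lambda\,\mathbb E|R|$. Finally, $\int_I|R|\,d\tau\le2\sum_vr_v$ and $|I|=4\cdot16^L$. Combining this with Steps 3 and 4 proves the lemma. ∎

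### A.3 Proof of Theorem 2 (Accurate values give accurate gradients)

We first recall the division of Frederickson (1987), with a proof for general separators.

> **Lemma 4 (Division).** Let $G\in\mathcal G_\alpha(c)$ with $\alpha<1$, and let $b$ be large enough in terms of $\alpha$ and $c$. There are blocks $B_1,\dots,B_J$, each of at most $b$ sites, such that every site and every edge lies in some block, and
> $$\sum_j|B_j|\le n+Cnb^{\alpha-1}.$$

*Proof.* Start from $V$, and split any set of $m>b$ sites into two by a separator, placing the separator in both parts. Every edge inside the set remains inside a part. Each part has at most $3m/4$ sites, and the two sizes sum to at most $m(1+cm^{\alpha-1})$. Sizes decrease geometrically along each branch of the recursion, so the product of these factors along a branch is at most $1+Cb^{\alpha-1}$. ∎

Call a site *shared* if it lies in more than one block. An unshared site of $B_j$ has all its neighbors in $B_j$. Therefore
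$$\sum_j|\partial B_j|\le\sum_j\#\{v\in B_j:v\text{ is shared}\}\le2\Big(\sum_j|B_j|-n\Big)\le Cnb^{\alpha-1}.\tag{3}$$

We will prove that, for every integer $L\ge2$ and every pair of solvers,
$$\|\Delta\|_V\le C\,e_L\big(\Lambda n+16^Lg/\varepsilon\big),\tag{4}$$
where $e_L\triangleq(\log L)^{-1/2}$ on $\mathcal G_{1/2}(c)$ and $e_L\triangleq L^{-1/2}$ on minor-free graphs. Theorem 2 follows by taking $X^+=X$, $X^-=X^\star$ and $L=\lfloor\log_{16}(1/\rho)\rfloor$. Since $\|\Delta\|_V\le2n$, we may assume that $L$ exceeds a constant.

**Square-root separators.** Take $t=\sqrt{(\log L)/2}$, so that $m_t=L^{-1/4}/\sqrt{2\pi}$. At level $\ell$, apply Lemma 4 with $b=a_\ell^2$. Give each block an independent sign as in Definition 3, and let its cell consist of its unshared sites. Set $\psi_\ell=-1$ on the shared sites.

If $\psi_\ell$ differs across an edge, then one endpoint is a shared site of a block with sign $+1$. So we may take
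$$r_v=\sum_\ell2a_\ell\,\mathbf 1\{v\text{ is shared at level }\ell\}\cdot\#\{\text{blocks of level }\ell\text{ with sign }{+1}\text{ containing }v\}.$$
By (3),
$$\sum_v\mathbb Er_v\le CnL\,m_t/t,\qquad \sum_v(L-c_v)\le\sum_\ell Cn/a_\ell\le Cn.$$
Dividing the inequality of Lemma 3 by $Lm_t$ gives
$$\|\Delta\|_V\le C\big(nL^{-1/4}+\Lambda n/t+L^{-3/4}16^Lg/\varepsilon\big).$$
This implies (4).

**Minor-free graphs.** We use two published results. Their constants $c_1,c_2>0$ depend only on the excluded minor.

- *Spreading weights* (Kelner et al., 2011, Theorem 2.4 and Section 4). Let $G$ be connected, and let $r\le n$ exceed a constant. There are weights $w:V\to\mathbb R_+$ with $\sum_vw(v)^2=n$ such that every set of $r$ sites has diameter at least $c_1\sqrt r$. Distances refer to the edge lengths $w(v)+w(v')$, and dominate the vertex-weighted distances used in that paper.
- *Padded partitions* (Klein et al., 1993; Fakcharoenphol and Talwar, 2003). For any edge lengths and any $D>0$, there is a random partition into clusters of diameter at most $D$ such that, for each $v$, the ball of radius $c_2D$ around $v$ lies in one cluster with probability at least $1/2$.

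We combine them into bump functions, as Kelner et al. do. The construction is carried out independently in each component, so assume that $G$ is connected. Take $t=0$.

If $n\le a_\ell^2$, let level $\ell$ have the single cell $V$, and set $w_\ell=0$. Otherwise, take spreading weights $w_\ell$ for $r=a_\ell^2$, and a padded partition with $D=c_1a_\ell/2$. Every cluster then has fewer than $a_\ell^2$ sites. Put
$$\chi_\ell(v)\triangleq\min\Big\{1,\ \frac{\mathrm{dist}(v,\ V\setminus\text{cluster of }v)}{c_2D}\Big\}.$$
Give the clusters independent uniform signs, and let $\psi_\ell(v)$ be $\chi_\ell(v)$ times the sign of the cluster of $v$. The cell of a cluster is its subset on which $\chi_\ell=1$. Padding gives $c_v\ge L/2$.

On every edge $vv'$,
$$a_\ell|\psi_\ell(v)-\psi_\ell(v')|\le C\big(w_\ell(v)+w_\ell(v')\big).$$
Within a cluster, this holds because the distance to a set is $1$-Lipschitz. Across two clusters, both distances in the definition of $\chi_\ell$ are at most the length of the edge.

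The differences $\psi_\ell(v)-\psi_\ell(v')$ are centered and independent across levels. With $W_v^2\triangleq\sum_\ell w_\ell(v)^2$, we obtain
$$\mathbb E\big(\psi(v)-\psi(v')\big)^2\le C(W_v^2+W_{v'}^2).$$
Let $r_v$ be the largest value of $|\psi(v)-\psi(v')|$ over the neighbors $v'$ with $W_{v'}\le W_v$, or $0$ if there is none. These are valid radii, and $\mathbb Er_v^2\le C\deg(v)W_v^2$.

Minor-free graphs have $O(n)$ edges, so the Cauchy–Schwarz inequality gives
$$\sum_v\mathbb Er_v\le C\Big(\sum_v\deg(v)\Big)^{1/2}\Big(\sum_vW_v^2\Big)^{1/2}\le Cn\sqrt L .$$
Lemma 3 now implies (4). ∎

### A.4 Proofs of Theorem 3 (Bias of perturbed LNS) and Proposition 1 (Local and global gradients)

**One block.** Fix $B\subseteq V$. Holding all sites outside $B$ at their defaults defines an $M$-repairable instance on $G[B]$, which lies in the same graph class. Let $X'$ be its perturbed maximizer, extended by defaults.

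Let $X$ be any random feasible configuration that maximizes $f_Z$ among the configurations equal to $X$ outside $B$. Splice $X$ and $X'$ with $A=B$ and $R=\partial B$. One splice agrees with $X$ outside $B$, so its perturbed value is at most $f_Z(X)$. The other splice, $\tilde X$, agrees with $X$ on $B\setminus\partial B$ and is default elsewhere.

Adding the noise terms to Lemma 1 gives
$$f_Z(\tilde X)\ge f_Z(X')-\sum_{v\in\partial B}\big(2M+4\varepsilon\|Z_v\|\big).$$
So $\tilde X$ is a solver for the instance on $G[B]$, with gap at most $4\varepsilon\Lambda|\partial B|$.

This applies to an LNS update $X$ on $B$ from any fixed feasible configuration. It also applies to the global maximizer $X^\star$. Apply (4) to the two resulting solvers, and bound the error on $\partial B$ by $2|\partial B|$. We obtain
$$\|\mathbb E\,y(X)-\mu^\star\|_B\le Ce_L\Lambda\big(|B|+16^L|\partial B|\big).\tag{5}$$

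**One iteration.** Define
$$d^{(k)}_v\triangleq\mathbb E\big[\mathbf 1\{v\text{ is free at step }k\}\,(y_v^{(k)}-\mu^\star_v)\big].$$
Condition on the past and on the block of step $k$. Apply (5) with $L=\lfloor\log_{16}(1/\rho)\rfloor$, and then average. This gives
$$\|d^{(k)}\|_V\le C\Lambda\,\delta(\rho)\,\mathbb E|B|.\tag{6}$$
Since $\mathbb E\hat g_v-(\mu_v^\star-y_v)=d_v^{(1)}/p_v$, Proposition 1 follows.

**All iterations.** Decompose according to the last step at which $v$ was free. Later blocks are independent of the past, so
$$\mathbb Ey_v^{(k)}-\mu_v^\star=(1-p_v)^k\big(y_v^{(0)}-\mu_v^\star\big)+\sum_{j=1}^k(1-p_v)^{k-j}d_v^{(j)} .$$
Take norms, use $p_v\ge p$, sum over $v$, and apply (6). This proves the bound in Theorem 3.

For the last claim, choose a uniformly random block from Lemma 4. Then $p\ge1/J$, so $\lambda\le\sum_j|B_j|/n\le2$. By (3), we may take $\rho\le C/\sqrt b$. ∎

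### A.5 Proof of Theorem 1(1) (Square-root law: tractability)

We have $\mathcal G_\alpha(c)\subseteq\mathcal G_{1/2}(c)$. By recursive separation, every $m$-vertex subgraph has treewidth $O(\sqrt m)$. The polynomial-time $O(\log m)$-approximation of treewidth (Bodlaender et al., 1995) therefore finds separators of size $O(m^{2/3})$.

With these separators, Lemma 4 gives a scheme with $\lambda\le2$, $p\ge1/(2n)$ and $\rho=O(b^{-1/3})$. Start from the all-default configuration, which is feasible. By Theorem 3, a constant $b$ and $k=O(n)$ iterations make the bias at most $\delta_0/2$.

Average $y^{(k)}$ over $\lceil4/\delta_0^2\rceil$ independent runs. Readouts have norm at most $1$, so the expected sampling error is at most $\delta_0/2$ at every site. Each local solve enumerates a bounded number of configurations.

Finite precision is harmless. Rounding the noise to precision $\pi$ adds only $O(\pi|B|)$ to the gap used in (5). ∎

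## B Proofs of the lower bounds

### B.1 An amplifier

We build an instance in which a small set of sites decides the sign of most readouts. Using coexisting phases as gadgets is a standard idea in hardness proofs for spin systems (Sly, 2010).

**Gadgets.** A connected graph with marked vertices, called *ports*, is *$\kappa$-rigid* if every vertex set $U$ has at least
$$\kappa\min\{\#\text{ports in }U,\ \#\text{ports outside }U\}$$
boundary edges. We use two families, each with $s$ ports.

- The $s\times s$ grid, with its top row as ports, is $1$-rigid. Indeed, if $U$ and its complement each contain a full column, then all $s$ rows are cut. Otherwise one of the two sets contains no full column, and the column of each of its ports is cut.
- Take a bounded-degree expander on $\Theta(s)$ vertices (Gabber and Galil, 1981), and mark $s$ of them. Insert $\lceil s^{1/\alpha-1}\rceil$ new vertices on every edge, where $1/2<\alpha<1$. The result has $O(s^{1/\alpha})$ vertices and is $\kappa$-rigid for an absolute $\kappa>0$.

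**The instance.** Take a complete binary tree of height $D$, with $N=2^D$ leaves. Fix integers $1=h_0\le h_1\le\dots\le h_D$.

Each leaf is one site. Each node of height $j\ge1$ is a $\kappa$-rigid gadget with $h_j+2h_{j-1}$ ports. It is joined to each child by $h_{j-1}$ edges, called *links*, and no port is used twice. This leaves $h_D$ unused ports at the root.

Every site carries a spin $\sigma_v\in\{\pm1\}$, with default $+1$. Leaves have readout $\eta\sigma_v$, where $0<\eta\le1$, and all other sites have readout $0$. Set $\varepsilon=1$ and $\theta=0$. For $z\in\{\pm1\}$, let
$$f(\sigma)=\frac2\kappa\sum_{\text{gadget edges}}\sigma_v\sigma_{v'}+\sum_{\text{links}}\sigma_v\sigma_{v'}+z\sum_{\text{unused ports}}\sigma_v .$$
The instance is $M$-repairable for a constant $M$. For grids, $M=16$ suffices.

> **Lemma 5 (Amplifier).** Suppose that
> $$\sum_{j=0}^D2\exp\Big(-\frac{h_j^2}{\eta^22^{j+1}}\Big)\le\frac14.\tag{7}$$
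> Then $z\mu^\star_v\ge\eta/2$ at every leaf $v$.

*Proof.* **Gadgets are constant.** Suppose that a gadget contains both signs. Let $U$ be a sign class holding at most half of its ports. Flipping $U$ gains $4/\kappa$ per boundary edge of $U$ in the gadget, and loses at most $2$ per port of $U$. By rigidity and connectedness, the value strictly increases. Hence every gadget is constant in every maximizer.

**Reduction to a tree.** What remains is an Ising model on the tree, with coupling $h_j$ above height $j$. The sign $z$ acts as a fixed parent of the root.

Let $[H]_h$ denote $H$ clipped to $[-h,h]$. As a function of $\sigma\in\{\pm1\}$, the quantity $\max_{\sigma'}(h\sigma\sigma'+H\sigma')$ equals $[H]_h\,\sigma$ plus a constant. Eliminating subtrees thus gives each node an effective field. It is $H=\eta Z_v$ at a leaf, and
$$H=[H']_{h_{j-1}}+[H'']_{h_{j-1}}$$
at height $j$, where $H',H''$ are the fields of the children. A node of height $j$ with $|H|<h_j$ takes the sign of its parent.

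**Tail bound.** The fields of two siblings are independent and symmetric. Clipping does not increase $\mathbb E\cosh(\omega H)$ for real $\omega$. By induction, at height $j$,
$$\mathbb Ee^{\omega H}\le\exp(\omega^2\eta^22^{j}/2).$$
Hence $\mathbb P(|H|\ge h_j)$ is at most the $j$-th term of (7). A union bound along the path to the root shows that each leaf has sign $z$ with probability at least $3/4$. ∎

**Planar parameters.** Use grids, with
$$h_j=\big\lceil2^{j/2}/\sqrt D\,\big\rceil,\qquad\eta=\big(2D\log(8(D+1))\big)^{-1/2}.$$
Each term of (7) is then at most $1/(4(D+1))$.

In each top row, let the ports of the first child, of the second child and of the parent form three consecutive intervals, and join the ports in order. Drawing each subtree above its interval shows by induction that the graph is planar. Its size satisfies
$$n\le N+\sum_{j=1}^D2^{D-j}(3h_j)^2\le N+18\sum_{j=1}^D2^{D-j}\big(1+2^j/D\big)\le37N .$$

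**Parameters for $\alpha>1/2$.** The classes increase with $\alpha$, so assume that $\alpha<1$. Fix $\beta\in(1/2,\alpha)$, and use subdivided expanders with $h_j=\lceil2^{\beta j}\rceil$. Since $\beta>1/2$, a constant $\eta$ satisfies (7) for all $D$. Since $\beta<\alpha$,
$$n\le N+C\sum_j2^{D-j}2^{\beta j/\alpha}=O(N).$$

We check that this graph lies in $\mathcal G_\alpha(c)$. Consider a subgraph with $m$ vertices, and call a subdivided edge *complete* if the subgraph contains all of it. The number of complete edges in a gadget with $s$ ports is at most
$$\min\{Cs,\ m/s^{1/\alpha-1}\}\le(Cs)^{1-\alpha}\big(m/s^{1/\alpha-1}\big)^\alpha\le Cm^\alpha .$$

For each tree node, form a bag from the endpoints of the complete edges of its gadget and of its parent's gadget. These bags form a tree decomposition of the subgraph induced on all such endpoints. Each component of the remainder is either a path attached to two vertices of one bag, or a tree attached by at most one edge.

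The subgraph therefore has treewidth $O(m^\alpha)$. Since treewidth $w$ gives a separator of size $w+1$, the claim follows.

### B.2 Proof of Proposition 2 (Unavoidable bias)

Use the amplifier with $z=+1$ and with $z=-1$. Take $D=\lceil4\log_2(2b)\rceil$, so that $h_D\ge2b$ for both choices of parameters. Start with all spins equal to $+1$.

The root gadget stays positive forever. Indeed, suppose that an update creates a nonempty negative set $U$ in it. Then $U$ lies in the block, so it holds fewer than half of the ports. As in Lemma 5, flipping $U$ strictly increases the value, which contradicts local optimality.

On configurations with a positive root gadget, the two objectives differ by a constant. With the same blocks and noise, the two trajectories therefore coincide.

On the other hand, Lemma 5 gives $\mathrm{MAE}(\mu^\star_+,\mu^\star_-)\ge\eta N/n$. This is of order $(\log b\,\log\log b)^{-1/2}$ in the planar case, and of constant order for $\alpha>1/2$. ∎

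### B.3 Proof of Theorem 1(2) (Square-root law: hardness)

For a suitable fixed tile set, it is NP-complete to decide whether a prescribed first row extends to a tiling of an $s\times s$ square (Lewis and Papadimitriou, 1981).

**Logic grids.** Take an $s\times s$ grid of sites with zero readout. Each site is either *off* or holds a tile, and a site in the first row may hold only its prescribed tile. Charge a penalty of $10$ for each edge that has mismatched tiles or exactly one off endpoint.

The *output* is $+1$ if a designated corner holds a tile, and $-1$ otherwise. Give a reward of $5$ for output $+1$.

Let $z=+1$ if a tiling exists, and $z=-1$ otherwise. If $z=+1$, the optimum is $5$, and output $-1$ has value at most $0$. If $z=-1$, the optimum is $0$, and output $+1$ has value at most $-5$. Thus a wrong output costs at least $5$.

**The reduction.** Take the amplifier for exponent $\alpha$. At each unused port $v$, replace the term $z\sigma_v$ by $\sigma_v$ times the output of a private logic grid. This instance can be built without knowing $z$.

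Changing an output changes the new term by at most $2$. So every output equals $z$ in every maximizer, and the spins maximize the amplifier objective with parameter $z$.

The logic grids are planar and attached by bridges. Hence $m$-vertex subgraphs still have treewidth $O(m^\alpha)$. The degrees, the state sets and $M$ remain bounded. Since $h_D=\lceil N^\beta\rceil$, some $N$ polynomial in $s$ satisfies $h_Ds^2\le N$. Then $n\le C_1N$, with $C_1$ depending only on $\alpha$.

By Lemma 5, $z\sum_{\text{leaves}}\mu_v^\star\ge\eta N/2$. Any estimate with MAE at most $\delta_0\triangleq\eta/(4C_1)$ therefore reveals $z$. This would give $\mathrm{NP}\subseteq\mathrm{BPP}$, which implies $\mathrm{NP}=\mathrm{RP}$. ∎

### B.4 Proof of Theorem 4 (Hardness of the planar entropic layer)

Goldberg et al. (2015) prove the following. For a sufficiently large constant activity $\lambda_0$, the hard-core partition function on planar graphs of maximum degree $4$ has no fully polynomial randomized approximation scheme (FPRAS), unless $\mathrm{NP}=\mathrm{RP}$. We derive an FPRAS from an algorithm as in the theorem.

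**The instance.** Let $H$ be such a graph, with $N$ vertices. Let $r$ be the probability that a given vertex $a$ is occupied. Fix a threshold $r_0\in[0,1]$ and a precision $\pi\in(0,1)$.

Take an $s\times s$ Ising grid with free boundary, constant coupling $J$, and readouts $\sigma_v$. Choose a set $U$ of $\lfloor s^2/N\rfloor$ spins. Attach to each $v\in U$ a private copy of the hard-core model on $H$, through the term
$$\mathbf 1\{\sigma_v=+1\}\,\big(x_a\log2-\log(1+r_0)\big),$$
where $x_a\in\{0,1\}$ is the occupation of $a$ in that copy. Rounding the logarithms to polynomially many bits has a negligible effect.

The graph is planar, has maximum degree $5$, and has $n\le2s^2$ sites. Take "unoccupied" as the default in the copies and $+1$ as the default spin. The instance is then $M$-repairable for a constant $M$.

Summing out the copies leaves an Ising model with field
$$h=\tfrac12\log\frac{1+r}{1+r_0}$$
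on $U$. If $r\ge r_0+\pi$, then $h\ge\pi/4$.

**Magnetization.** Suppose that $h\ge\pi/4$, and join every site of $U$ to a ghost vertex. Then $\mathbb E\sigma_v$ is the probability that $v$ is connected to the ghost in the random-cluster model. That model dominates independent percolation with probability $\tanh J$ on grid edges and $\tanh h$ on ghost edges (Grimmett, 2006, Chapters 1 and 3).

Fix $J$ large enough that, by Peierls' argument, any two grid sites are connected within the grid with probability at least $3/4$, uniformly in $s$. The cluster of $v$ then contains at least three quarters of $U$ in expectation. So it contains at least half of $U$ with probability at least $1/2$.

Choose $s$ polynomial in $N/\pi$ so that $(1-\tanh(\pi/4))^{|U|/2}\le1/2$. Then $\mathbb E\sigma_v\ge1/4$ at every grid site. By symmetry, $\mathbb E\sigma_v\le-1/4$ at every grid site if $r\le r_0-\pi$.

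**The approximation scheme.** An estimate with MAE at most $1/10$ has total error at most $s^2/5<s^2/4$. The sign of its sum over the grid therefore distinguishes the two cases.

Repeat this test to reduce the failure probability, and let $r_0$ range over the multiples of $\pi$. This estimates $r$ to within $O(\pi)$, in time polynomial in $N/\pi$.

Finally, $1-r$ is the ratio of the partition functions of $H-a$ and $H$, and it is at least $1/(1+\lambda_0)$. Delete the vertices one at a time and multiply the estimated ratios. The product has relative error $O(N\pi)$ when $N\pi$ is small, which gives an FPRAS. ∎
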